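# No fixed order of geodesic distance distributions determines all triangulated spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

The stratified Wasserstein kernel compares shapes by ranking their local distance distributions, and its power to separate populations rests on a conditional injectivity result. We show that for geodesic distance on triangulated surfaces, neither a better ranking nor any fixed number of additional reference points can make injectivity unconditional. For every $k$, we construct two non-isometric triangulated spheres in $\mathbb R^3$, with $32k+40$ triangles each, whose joint distance distributions from $k$ random reference points have exactly the same law. The geodesic distance matrices of $k+1$ independent uniform points are also identically distributed. The bound is optimal up to a constant factor, since $5F$ reference points determine a mesh with $F$ triangles among all meshes. For smooth closed Riemannian surfaces, five reference points suffice. No fixed number suffices for Riemannian metrics that are only $C^{1,\alpha}$ for every $\alpha<1$.

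## Author summary

A convenient way to describe a cell surface is to record, for each point, the distribution of its distances to the rest of the surface. We ask what this description loses when distances are measured along the surface. Our example is a zigzag pipe with two slanted tips, which lean either to the same side or to opposite sides. Shortest paths along the pipe are funneled through the inner corner of each bend, and this erases the information about sides. A long enough pipe defeats any prescribed number of reference points. We also show that the effect requires shortest paths that merge: on smooth surfaces and convex meshes, a small fixed number of reference points is enough.

## Introduction

Population studies of cell morphology need shape descriptors that are cheap to compute and still distinguish different shapes. Zhao, Sutherland and Dao Duc [1] proposed the stratified Wasserstein embedding for this purpose. It computes the distribution of distances from each point, ranks the points by a functional of these distributions, and averages quantiles within each rank. The underlying distance may be Euclidean, geodesic or diffusion-based. The authors obtain injectivity and a characteristic kernel under additional hypotheses, and they suggest richer rankings for degenerate shapes. This raises the question of how far a better ranking, or a more expensive descriptor of the same kind, can go.

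Local distance distributions underlie a lower bound of Mémoli for the Gromov–Wasserstein distance [2]. They are known to be incomplete for finite spaces, including point clouds in $\mathbb R^3$ [3]. The work closest to ours is that of Mémoli and Needham [4], who gave counterexamples among metric trees and proved local and generic injectivity for trees. These counterexamples are not surfaces, and they concern one reference point at a time.

A natural refinement records distances to $k$ reference points jointly, as in the recent hierarchy of distance profiles [5]. For Euclidean distance a bounded order is enough: three reference points determine every finite cloud in $\mathbb R^3$ [6]. For general metric measure spaces, Gromov's reconstruction theorem shows that all orders together are enough [7]. To our knowledge, the order required for surfaces with geodesic distance has not been determined.

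We show that this order grows linearly with the number of triangles for meshes, already in genus zero, and that it is at most five for smooth closed surfaces. The lower bounds exploit the classical branching of geodesics at saddle vertices [8] and in metrics of low regularity [9]. Moving a twist away from the reference points is an idea familiar from Cai, Fürer and Immerman [10]. The upper bounds combine a dimension count of the kind used in [11] with the recovery of a metric from gradients of distance functions, a standard device in inverse problems [12].

## Results

We first define the descriptors and state the results. All proofs are given in Methods.

### Overview of distance distributions of higher order

A *mesh* is a closed connected triangulated surface embedded in $\mathbb R^3$. Every surface $X$ below carries its geodesic distance $d$ and its normalized area measure $\mu$, and isometry refers to $d$. Given reference points $\mathbf x=(x_1,\dots,x_k)$, which we call *anchors*, set

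$$D_{\mathbf x}(z)=\big(d(x_1,z),\dots,d(x_k,z)\big),\qquad \nu_{\mathbf x}=(D_{\mathbf x})_\#\mu .$$

The *order-$k$ law* $\mathcal L_k(X)$ is the law of the random measure $\nu_{\mathbf x}$ when the anchors are drawn independently from $\mu$. It determines the laws of all lower orders.

For $k=1$, the measure $\nu_x$ is the local distance distribution used in [1]. Whichever functional of $\nu_x$ is used for ranking, the stratified embedding is a function of $\mathcal L_1(X)$. The same is true of lexicographic rankings and of several rankings used together. A pair with equal $\mathcal L_1$ therefore defeats all these choices at once. Table 1 summarizes our bounds.

**Table 1. Orders needed to determine a surface within its class, using geodesic distance.** A dash means that no lower bound is claimed.

| class | sufficient order | insufficient orders |
|---|---|---|
| meshes with at most $F$ triangles | $5F$ | all $k\le (F-40)/32$ |
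| meshes without saddle vertices | $5$ | – |
| smooth closed connected Riemannian surfaces | $5$ | – |
| Riemannian spheres that are $C^{1,\alpha}$ for all $\alpha<1$ | none | all $k$ |

### Triangulated surfaces

**Theorem 1 (no fixed order suffices).** *For every $k\ge1$ there are non-isometric meshes $X_+$ and $X_-$, each homeomorphic to a sphere and having $32k+40$ triangles, such that:*

1. *$\mathcal L_k(X_+)=\mathcal L_k(X_-)$;*
2. *for every $N\le k+1$, the geodesic distance matrix of $N$ independent uniform points has the same law on $X_+$ and $X_-$.*

Taking $k=1$ gives two meshes with 72 triangles whose stratified Wasserstein distance is zero for every ranking. No kernel built on that distance is therefore characteristic on genus-zero meshes with geodesic distance.

The second statement applies to every method that sees only sampled geodesic distances. For example, take $N=200$, the sample size per surface in [1]. There are two meshes with 6,408 triangles such that populations of copies of them produce identically distributed data. Any two-sample test of level $\alpha$ then has power at most $\alpha$, however many specimens are observed.

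Such examples can be produced from any mesh by adding small protrusions.

**Corollary 2 (failure occurs near every mesh).** *Let $X$ be a mesh, let $B$ be a ball centered at an interior point of a face, and let $k,n\ge1$. There are $2^n$ pairwise non-isometric meshes that are homeomorphic to $X$, coincide with $X$ outside $B$, and have the same order-$k$ law.*

The *cone angle* at a point of a mesh is the total angle around it. A *cone point* has angle different from $2\pi$, and a *saddle* has angle greater than $2\pi$.

**Theorem 3 (linear order suffices).** *Let $X$ be a mesh with $F$ triangles and let $Y$ be any mesh. If $\mathcal L_{5F}(X)=\mathcal L_{5F}(Y)$, then $X$ and $Y$ are isometric. If $X$ has no saddles, in particular if it is convex, order $5$ suffices.*

Let $k^*(F)$ be the least order that separates all meshes with at most $F$ triangles. For $F\ge72$, Theorems 1 and 3 give

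$$\frac{F-40}{32}<k^*(F)\le 5F.$$

### Riemannian surfaces

**Theorem 4 (five anchors suffice for smooth surfaces).** *Two closed connected $C^\infty$ Riemannian surfaces with the same order-$5$ law are isometric.*

Our last result shows that this conclusion is fragile. For $1\le p<\infty$, let $GW_p$ be the Gromov–Wasserstein distance, normalized as in [1]. Let $\mathrm{SLB}^{(k)}_p$ be the $p$-Wasserstein distance between order-$k$ laws, with the $p$-Wasserstein distance on $(\mathbb R^k,\ell^p)$ as ground metric. For $k=1$ this is the bound called SLB in [1].

**Theorem 5 (failure and instability near smoothness).** *Fix $k\ge1$.*

1. *There are two non-isometric Riemannian metrics on $S^2$ with the same order-$k$ law. They are $C^\infty$ outside one arc and $C^{1,\alpha}$ everywhere, for every $\alpha<1$.*
2. *Fix also $1\le p<\infty$ and $0<\beta<1/2$. There is $c=c(k,p,\beta)>0$ such that, for all large $\kappa$, some pair of $C^\infty$ Riemannian spheres $Y_\pm$ has Gauss curvature in $[-\kappa,\kappa]$, has diameter and area in $[c,1/c]$, and satisfies*
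$$GW_p(Y_+,Y_-)\ge c,\qquad \mathrm{SLB}^{(k)}_p(Y_+,Y_-)\le \exp(-\kappa^\beta).$$

## Discussion

For geodesic distance on meshes, information is lost before any ranking takes place. Hypotheses that guarantee injectivity must therefore restrict the class of shapes, and by Corollary 2 they must exclude shapes arbitrarily close to any given mesh. Adding anchors removes the obstruction on all meshes only when their number is proportional to the size of the mesh.

Our results have three limitations. First, they concern exact geodesic distance. They do not cover the Euclidean distance used in the experiments of [1], or graph distances built from sampled coordinates. Second, the pair in Theorem 1 depends on $k$, as Gromov's theorem requires. Its Gromov–Wasserstein distance is positive, but we claim no bound uniform in $k$. Third, we do not decide whether an order below five, and in particular order one, determines every smooth closed surface. Theorem 5 shows that any stability estimate for such a result would have to deteriorate faster than every power of the curvature bound.

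## Methods

### Gates and the flip lemma

Both constructions use the following setting. Put $M=4(k+1)$. Let $X_\pm$ be compact surfaces with distances $d_\pm$ and continuous height functions $h:X_\pm\to\mathbb R$. We assume three properties.

- **(G1)** The parts $\{h\le M\}$ of $X_+$ and $X_-$ are identical, including lengths, areas and heights.
- **(G2)** A homeomorphism $\sigma$ from $\{h\ge0\}\subset X_+$ to $\{h\ge0\}\subset X_-$ preserves lengths, areas and heights.
- **(G3)** For each odd $j$ with $0<j<M$, there is a *gate* $p_j$, with $h(p_j)=j$ and $\sigma p_j=p_j$, such that

$$d_\pm(x,y)=d_\pm(x,p_j)+d_\pm(p_j,y)\quad\text{whenever } h(x)\le j-1,\ h(y)\ge j+1. \tag{M1}$$

**Lemma 6.** *Under (G1)–(G3), statements 1 and 2 of Theorem 1 hold.*

*Proof.* For $m\in\{2,6,\dots,M-2\}$, define $\tau_m:X_+\to X_-$ to be the identity on $\{h\le m\}$ and $\sigma$ on $\{h>m\}$. This bijection preserves measure and height. We claim that

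$$d_-(\tau_m x,\tau_m y)=d_+(x,y)\quad\text{for all } y,\ \text{provided } |h(x)-m|\ge2. \tag{M2}$$

We treat $h(x)\le m-2$. The other case follows by exchanging the two ends, together with the roles of the identity and $\sigma$.

Suppose first that $h(y)\le m$. In either surface, a point $w$ with $h(w)\ge m+2$ satisfies

$$d(x,w)+d(w,y)=d(x,p_{m+1})+2d(p_{m+1},w)+d(p_{m+1},y)>d(x,y).$$

Shortest paths from $x$ to $y$ thus stay in $\{h\le M\}$, and (G1) gives (M2).

Now suppose that $h(y)>m$, and write $p=p_{m-1}$. The first case gives $d_+(x,p)=d_-(x,p)$. A point $w$ with $h(w)\le m-2$ satisfies

$$d_+(w,y)=d_+(w,p)+d_+(p,y)>d_+(p,y).$$

Shortest paths from $p$ to $y$ therefore stay in $\{h\ge0\}$. The same holds from $p$ to $\sigma y$ in $X_-$, so (G2) gives $d_+(p,y)=d_-(p,\sigma y)$. Adding the two equalities and using (M1) proves (M2).

The $k+1$ windows $\{|h-m|<2\}$ are disjoint, so any $k$ anchors miss one of them. Let $m(\mathbf x)$ be the center of the first empty window, and let $T\mathbf x$ be obtained by applying $\tau_{m(\mathbf x)}$ to each anchor. Since $m(\mathbf x)$ depends only on heights, $T$ is a measure-preserving bijection from $X_+^k$ to $X_-^k$. By (M2), $\nu_{T\mathbf x}=\nu_{\mathbf x}$, which proves statement 1.

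The map $(\mathbf x,y)\mapsto(T\mathbf x,\tau_{m(\mathbf x)}y)$ also preserves the product measure. It preserves all mutual distances, because every pair among the $k+1$ points includes an anchor. This proves statement 2. ∎

### Zigzag meshes

**Construction.** For $0\le j\le M$, let $c_j=(4j,\,2(-1)^j,\,0)$. Let $\Gamma_j$ be the boundary of the square with vertices $c_j\pm e_2$ and $c_j\pm e_3$. Join each $\Gamma_{j-1}$ to its translate $\Gamma_j$ by four parallelograms, which form a *leg*. Close the two ends with pyramids whose tips are

$$c_0+(-4,\,0,\,\tfrac12)\qquad\text{and}\qquad c_M+(5,\,0,\,\pm\tfrac12).$$

The sign distinguishes $X_+$ from $X_-$. Between the tips, each cross-section perpendicular to $e_1$ is the boundary of a square, so both surfaces are embedded spheres. Splitting the parallelograms gives $8M+8=32k+40$ triangles.

Let $h$ be one quarter of the first coordinate, and let $\sigma$ change the sign of the third coordinate. Properties (G1) and (G2) are immediate.

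**The inner corners are gates.** Put $p_j=(4j,(-1)^j,0)$, a vertex of $\Gamma_j$ fixed by $\sigma$. Each parallelogram has sides $\sqrt2$ and $4\sqrt2$, and angles $\pi/3$ and $2\pi/3$. The leg from $\Gamma_{j-1}$ to $\Gamma_j$ therefore unrolls onto the region

$$\frac{|s|}{\sqrt3}\le t\le 4\sqrt2+\frac{|s|}{\sqrt3}$$

of the flat cylinder $(\mathbb R/2\sqrt6\,\mathbb Z)\times\mathbb R$. Here $|s|\le\sqrt6$, and $p_j=(0,4\sqrt2)$.

Let $a=(s,|s|/\sqrt3)\in\Gamma_{j-1}$, and put $H=4\sqrt2-|s|/\sqrt3\ge3\sqrt2$. Each half $0\le\pm s\le\sqrt6$ of the region is convex. Hence $a$ is joined to $p_j$ within the leg by a segment of length $\sqrt{s^2+H^2}$. Any path in the leg from $a$ to the point of $\Gamma_j$ with coordinate $s'$ has squared length at least

$$(|s|-|s'|)^2+\Big(H+\frac{|s'|}{\sqrt3}\Big)^2\ \ge\ s^2+H^2+2|s'|\Big(\frac H{\sqrt3}-|s|\Big)\ \ge\ s^2+H^2 .$$

Now take a path from a point $x$ with $h(x)\le j-1$ to its first point on $\Gamma_j$. After its last visit to $\Gamma_{j-1}$, it runs within the leg. That portion can be replaced by a segment to $p_j$ without increasing the length. Thus $p_j$ is a nearest point of $\Gamma_j$ to $x$.

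The next leg is the mirror image of this one in the plane of $\Gamma_j$. So $p_j$ is also a nearest point of $\Gamma_j$ to every $y$ with $h(y)\ge j+1$. Every path from $x$ to $y$ meets $\Gamma_j$, and (M1) follows.

**Proof of Theorem 1.** By Lemma 6, it remains to show that $X_+$ and $X_-$ are not isometric.

Consider one of the pyramids, and allow its height $\lambda$ to be any number in $[4,5]$. A base angle of one of its triangles has cosine $(1\pm\frac12)/(\sqrt2\,\ell)$, where $\ell\ge4$ is the length of the adjacent edge to the tip. All base angles therefore lie in $(3\pi/8,\pi/2)$, and the cone angle at the tip is less than $\pi$.

The adjoining leg contributes angle $\pi$ at the base vertices in directions $\pm e_3$. It contributes $2\pi/3$ and $4\pi/3$ at the other two. Hence all four base vertices are cone points, and only the last is a saddle. Every vertex of the mesh other than the tips has cone angle greater than $\pi$.

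The base vertices are the only other cone points within distance $6$ of the tip. Their distances from it are

$$\sqrt{\lambda^2+\tfrac14},\qquad \sqrt{\lambda^2+\tfrac54}\ \text{ (twice)},\qquad \sqrt{\lambda^2+\tfrac94}.$$

Exactly one of the two tied vertices is a saddle. The metric thus identifies each tip and labels each of its four base vertices. The edges from the tip are straight in $\mathbb R^3$, so they are the unique shortest paths to those vertices.

An isometry $X_+\to X_-$ must consequently be the identity on the four edges at the left tip, and must equal $\sigma$ on the four edges at the right tip. With outward orientations, it would preserve orientation at one tip and reverse it at the other. This is impossible for a homeomorphism of connected oriented surfaces. ∎

**Proof of Corollary 2.** Choose $n+1$ distinct interior points of the face inside $B$, and distinct numbers $\lambda_0,\dots,\lambda_n\in[4,5]$. At the $i$th point, cut out a small square. Attach along $\Gamma_0$ a copy of the pipe, scaled by $\varepsilon$, whose far end has tip $c_M+(\lambda_i,0,\pm\frac12)$. For small $\varepsilon$ the result is a mesh homeomorphic to $X$, and all changes lie in $B$. Fix the sign for $i=0$ and let the other $n$ signs vary.

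Changing one sign preserves $\mathcal L_k$ by Lemma 6. Indeed, the proof of (M1) used only the legs, and we may extend $h$ over the rest of the surface as minus the distance to that pipe's $\Gamma_0$.

For small $\varepsilon$, the tips are the only points of angle less than $\pi$ with another cone point within distance $6\varepsilon$. Orient all the meshes consistently on their common part. As above, an isometry between two of them matches the tips with the same $\lambda_i$. It preserves orientation at such a tip exactly when the signs agree. They agree for $i=0$, so they agree for every $i$. ∎

### Reconstruction from anchors

Call a tuple $\mathbf x\in X^k$ *resolving* if it has two properties.

- **(R1)** The map $D_{\mathbf x}$ is injective.
- **(R2)** At almost every point, three of the functions $d(x_i,\cdot)$ have pairwise non-parallel gradients.

**Lemma 7.** *Let $X,Y$ be meshes or smooth closed connected surfaces with $\mathcal L_k(X)=\mathcal L_k(Y)$, and let $\mathbf x\in X^k$ be resolving. Then there are $\mathbf y\in Y^k$ and a continuous measure-preserving surjection $\varphi:Y\to X$ with $D_{\mathbf x}\circ\varphi=D_{\mathbf y}$. At almost every point where $\varphi$ is differentiable, its differential is a linear isometry. If $\varphi$ is $1$-Lipschitz, it is an isometry.*

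*Proof.* The map $\mathbf x\mapsto\nu_{\mathbf x}$ is continuous, $X^k$ is compact, and $\mu^{\otimes k}$ has full support. The support of $\mathcal L_k(X)$ is therefore the image of this map, and likewise for $Y$. So $\nu_{\mathbf y}=\nu_{\mathbf x}$ for some $\mathbf y$. Taking supports again gives $D_{\mathbf y}(Y)=D_{\mathbf x}(X)$. By (R1) and compactness, $\varphi=D_{\mathbf x}^{-1}\circ D_{\mathbf y}$ is continuous, onto and measure-preserving.

Distance functions have unit gradient almost everywhere, and preimages of null sets under $\varphi$ are null. Differentiate the identities $d(x_i,\varphi(\cdot))=d(y_i,\cdot)$. By (R2), at almost every point of differentiability, $d\varphi^{\mathsf T}$ maps three pairwise non-parallel unit vectors to unit vectors. The quadratic form $|d\varphi^{\mathsf T}\xi|^2-|\xi|^2$ then vanishes on three lines of a plane, so it is zero.

Finally, the order-$k$ law determines the mean distance between two independent points. Since $\varphi$ preserves measure,

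$$\iint\big[d_Y(w,w')-d_X(\varphi w,\varphi w')\big]\,d\mu_Y(w)\,d\mu_Y(w')=0 .$$

If $\varphi$ is $1$-Lipschitz, the integrand is continuous and nonnegative, so it vanishes everywhere. ∎

### Anchors on meshes

We use elementary properties of shortest paths on meshes [8]. They are straight in flat coordinates away from cone points, and they never pass through a point of cone angle less than $2\pi$. A path making an angle less than $\pi$ can be shortened. We say that $x$ *sees* $z$ if some shortest path between them has no cone point in its interior.

**Lemma 8.** *A mesh with $F$ triangles contains at most $F$ open discs $W_j$, each inside a face, such that every point of the mesh is seen by all points of some $W_j$. If there are no saddles, one disc suffices.*

*Proof.* Without saddles, every point sees every other. Otherwise, at each saddle $v$ of angle $\theta_v$, choose $n_v=\lfloor\theta_v/2\pi\rfloor+1$ equally spaced directions, none along an edge. We have $n_v\le\theta_v/\pi$, and the angles of all the triangles sum to $\pi F$. Hence $\sum_v n_v\le F$.

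Every direction at $v$ is within angle $\theta_v/(2n_v)<\pi$ of a chosen direction. Place a disc on each chosen ray, close enough to $v$ that $v$ is the nearest saddle to all its points. Make the discs small enough that every direction at $v$ forms an angle less than $\pi$ with all the segments from $v$ to one of them.

Given $z$, let $v$ be a nearest saddle. If $z=v$, any disc at $v$ works. Otherwise take a shortest path from $v$ to $z$, and a disc $W$ associated with its initial direction. For $x\in W$, cutting the corner at $v$ gives

$$d(x,z)<d(x,v)+d(v,z)\le d(x,w)+d(w,z)\quad\text{for every saddle } w.$$

Thus $x$ sees $z$. ∎

**Proof of Theorem 3.** A shortest path meets each face in a connected set, because straight segments in $\mathbb R^3$ are uniquely shortest. Therefore $d$ is the minimum length of a chain of at most $F$ segments, each lying in a face. It follows that $d$ is semialgebraic.

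We use these standard facts [13]:

- Sets defined from semialgebraic sets by quantifiers are semialgebraic.
- Projections do not increase dimension.
- A semialgebraic family with base of dimension at most $a$ and fibers of dimension at most $b$ has dimension at most $a+b$.
- A semialgebraic map on a triangle is $C^1$ outside a closed semialgebraic set of dimension at most one.

*Choosing anchors that satisfy (R1).* Let $P_j$ be the semialgebraic set of pairs $z\ne z'$ for which

$$E_j(z,z')=\{x\in W_j: d(x,z)=d(x,z')\}$$

has dimension at most one. We claim that every pair $z\neq z'$ belongs to some $P_j$.

Choose $j$ so that all points of $W_j$ see $z$, and suppose that $E_j(z,z')$ contains an open set. At some point $x$ of that set, $d(\cdot,z)$ and $d(\cdot,z')$ are differentiable with the same gradient. Shortest paths from $x$ to $z$ and to $z'$ then have the same initial direction and the same length. One path to $z$ meets no cone point before its end, so a path to $z'$ must follow it throughout. This gives $z=z'$, a contradiction.

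The set of $(z,z',x_1,\dots,x_5)$ with $(z,z')\in P_j$ and all $x_i\in E_j(z,z')$ has dimension at most $4+5=9$. Since $W_j^5$ has dimension $10$, we can choose five distinct anchors in $W_j$ that separate every pair in $P_j$. Doing so for each $j$ gives (R1) with at most $5F$ anchors, or with five if there are no saddles.

*Verifying (R2).* Suppose that distinct anchors $x,x'$ both see an interior point $z$ of a face, and that their distance gradients at $z$ are parallel. Then $z$ lies on the maximal straight extension of a straight path from $x$ to $x'$. There are only countably many such paths, since each is determined by unfolding a finite sequence of faces. Their extensions form a null set. Every point is seen by five anchors, so (R2) follows.

*Conclusion.* The map $\varphi$ of Lemma 7 is semialgebraic. On each face of $Y$, it is $C^1$ outside a closed semialgebraic set $Z$ of dimension at most one. Off $Z$, its differential is an isometry almost everywhere, hence everywhere. Thus $\varphi$ preserves the length of each segment of the face that meets $Z$ in finitely many points. Such segments are dense among all segments of the face. By continuity, $\varphi$ is $1$-Lipschitz on each face, and therefore on $Y$. Lemma 7 completes the proof. ∎

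### Anchors on smooth surfaces

**Proof of Theorem 4.** For points $z,z'\in X$, possibly equal, call $x$ *exceptional for $(z,z')$* in either of two cases:

- $x$ is conjugate to $z$ or to $z'$ along some geodesic;
- two different geodesics of equal length run from $x$, one to $z$ and one to $z'$.

We first show that there are countably many smooth, locally defined maps $f_n(z,z',r)$, with $r\in\mathbb R$, such that every exceptional point for $(z,z')$ is a value of some $f_n(z,z',\cdot)$.

In the first case, let $r$ be the angle of the geodesic at $z$ or $z'$. A conjugate time is a zero of a nonzero solution of the scalar Jacobi equation $J''+KJ=0$. Such a zero is simple, so locally it depends smoothly on the starting point and on $r$.

In the second case, we may assume that neither geodesic has conjugate endpoints. Their lengths then extend to smooth functions of the endpoints. The two gradients in $x$ differ, because the initial directions differ. The implicit function theorem solves the equation of equal lengths for $x$ in terms of $(z,z')$ and one real parameter. In both cases, countably many neighborhoods suffice by second countability.

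If (R1) fails for $\mathbf x\in X^5$, then all five anchors are exceptional for one pair $z\ne z'$. These tuples lie in countably many smooth families with $4+5=9$ parameters. They form a null set in the ten-dimensional manifold $X^5$.

Next suppose that, at some point $z$, no three of the functions $d(x_i,\cdot)$ are smooth nearby with pairwise non-parallel gradients. The function $d(x_i,\cdot)$ is smooth near $z$ unless $x_i=z$ or $x_i$ is exceptional for $(z,z)$. So there are two lines in $T_zX$ such that every anchor is exceptional for $(z,z)$ or lies in the exponential image of one of the lines. The point, the lines and the anchors require $2+2+5=9$ parameters. These tuples also form a null set.

Choose $\mathbf x$ outside both null sets and apply Lemma 7. Near every point of $X$, two of the functions $d(x_i,\cdot)$ form a smooth chart. In that chart, the coordinates of $\varphi$ are the Lipschitz functions $d(y_i,\cdot)$. Hence $\varphi$ is locally Lipschitz. Its differential is an isometry almost everywhere, so it is $1$-Lipschitz. By Lemma 7 it is an isometry. ∎

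### Gates in Riemannian metrics

**Construction.** Fix $\gamma>1$. Choose an even $2\pi$-periodic function $u$ with values in $[0,1]$ that is nondecreasing on $[0,\pi]$, smooth away from $2\pi\mathbb Z$, and satisfies

$$u(s)=|s|\log^\gamma(1/|s|)\quad\text{near } 0 .$$

Then $I=\int_0^\pi ds/u(s)$ is finite. Near $0$ we have $(u^2)''\sim2\log^{2\gamma}(1/|s|)$, so $u^2$ is $C^{1,\alpha}$ for every $\alpha<1$.

Take a smooth metric of revolution $g_0$ on $S^2$, with angle $s$ and meridian arclength $t$, that equals $ds^2+dt^2$ for $-1\le t\le 3IM+1$. We require it to be symmetric under $R:t\mapsto 3IM-t$. Let $\sigma$ be the reflection $s\mapsto-s$, and put $G=\{1,\sigma,R,\sigma R\}$.

Choose a smooth $R$-invariant cutoff $\chi(t)\ge0$ that equals $1$ on $[0,3IM]$ and is positive exactly on $(-1,3IM+1)$. Choose a closed disc $\Delta\subset\{t<-1\}$ disjoint from $\sigma\Delta$, and a smooth function $b\ge0$, not identically zero, supported in $\Delta$. Define $X_\pm=(S^2,g_\pm)$ by

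$$g_+=(1+\chi u^2+b+b\circ R)\,g_0,\qquad g_-=(1+\chi u^2+b+b\circ\sigma R)\,g_0. \tag{M3}$$

With $h=t/(3I)$, properties (G1) and (G2) hold.

**Proof of Theorem 5, statement 1.** We show that $p_j=(0,3Ij)$ is a gate. Consider a path within the band $j-1\le h\le j+1$ that joins its two boundary circles. Let $s_0,s_1\in[-\pi,\pi]$ be the angles of its endpoints, and put $U(s)=\int_0^{|s|}u$.

Let $a$ be the minimum of $u$ along the path. By the Cauchy–Schwarz inequality,

$$\sqrt{1+u^2}\,\sqrt{\dot s^2+\dot t^2}\ \ge\ \sqrt{1+a^2}\,|\dot t|+\sqrt{u^2-a^2}\,|\dot s| .$$

We also have $\sqrt{1+a^2}\ge1+a^2/3$, and $\sqrt{(u^2-a^2)_+}\ge u-a^2/u$ wherever $u>0$. Split the path at a point where $|s|$ is least. Since $u$ is monotone in $|s|$, the length of the path is at least

$$6I\Big(1+\frac{a^2}3\Big)+\sum_{i=0}^1\int_0^{|s_i|}\sqrt{(u^2-a^2)_+}\,ds\ \ge\ 6I+U(s_0)+U(s_1).$$

A path through $p_j$ attains this bound. It moves toward $s=0$ with $|ds/dt|=u(s)$, follows the line $s=0$, and leaves toward $s_1$ in the same way. The first and last portions each use a $t$-interval of length at most $I$, so the path does visit $p_j$. Its length element is $dt+u\,|ds|$, which gives the stated length. Every crossing of the band can thus be rerouted through $p_j$ at no extra cost. This proves (M1), and Lemma 6 gives $\mathcal L_k(X_+)=\mathcal L_k(X_-)$.

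Suppose now that $f:X_+\to X_-$ is an isometry. Let $A=\{s=0,\ -1\le t\le 3IM+1\}$. Both metrics are smooth off $A$, and their curvature is unbounded near every point of $A$. Isometries between smooth regions are smooth and preserve curvature, so $f(A)=A$. Since $f$ preserves arclength, it acts on $A$ as the identity or as $R$.

Near the midpoint of $A$, a point is determined up to $\sigma$ by its distance to $A$ and its nearest point on $A$. Hence $f$ agrees with some $\psi\in G$ on a nonempty open set. Remove $A$ and the four $G$-images of $\Delta$ from the sphere. On the remaining connected open set, $f$ and $\psi$ are local isometries of smooth metrics, so they agree throughout. In particular, $f$ permutes the four discs as $\psi$ does.

The discs of larger area are $\{\Delta,R\Delta\}$ in $X_+$ and $\{\Delta,\sigma R\Delta\}$ in $X_-$. No element of $G$ maps the first pair to the second, a contradiction. ∎

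**Proof of Theorem 5, statement 2.** Choose $1<\gamma<1/(2\beta)$. In (M3), replace $u^2$ by its convolution with a standard nonnegative mollifier of width $\eta$. Call the resulting smooth surfaces $Y_\pm$. The mollified function is within $O(\eta)$ of $u^2$. Its first derivative is bounded, and its second derivative is $O(\log^{2\gamma}(1/\eta))$. Thus

$$|K|\le C\log^{2\gamma}(1/\eta).$$

Distances change by $O(\eta)$, and the normalized area measures change by $O(\eta)$ in total variation. A coupling with mass $1-O(\eta)$ on the diagonal gives $GW_p(X_\pm,Y_\pm)=O(\eta^{1/p})$.

Any coupling of two surfaces can be used independently for each of the $k$ anchors and for the free point. This shows that $\mathrm{SLB}_p^{(k)}\le k^{1/p}GW_p$. By statement 1 and the triangle inequality,

$$\mathrm{SLB}^{(k)}_p(Y_+,Y_-)=O(\eta^{1/p}),\qquad GW_p(Y_+,Y_-)\ge GW_p(X_+,X_-)-O(\eta^{1/p}).$$

The number $GW_p(X_+,X_-)$ is positive, because $GW_p$ is a metric on isomorphism classes of compact metric measure spaces with full support [2]. The diameters and areas of $Y_\pm$ converge to those of $X_\pm$ as $\eta\to0$.

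Finally, set $\eta=\exp\!\big(-(\kappa/C)^{1/(2\gamma)}\big)$. Since $1/(2\gamma)>\beta$, all the required bounds hold for large $\kappa$. ∎
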